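# Commutative finite-time convergence on large networks with nearly one peer per node

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized learning benefits from sparse mixing matrices whose product, in any order, is the global average. The null-cascade graph of Niwa et al. provides such matrices for any number of nodes $n$. With maximum degree two and $n$ an odd prime, however, it uses two peers at every node for $(n-1)/2$ rounds. We propose the relay-exponential graph. For every fixed $\eta>0$ and every sufficiently large $n$, its matrices commute pairwise and average exactly in at most $5\log_2 n+C_\eta$ rounds. All but $\eta n$ nodes use at most one peer per round, and the others use at most two. We also show that pairwise commuting matrices cannot dispense with the second peer unless $n$ is a power of two, and we determine the minimum period of circulant graphs of degree two. Our graph is directed, its degree is not uniform, and its constants are very large.

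## 1 Introduction

The communication cost of decentralized SGD (DSGD) depends on the graphs over which models are averaged [1]. Two quantities matter: the number of peers per round, and the periodic interval $\tau$ needed to reach the global average.

The 1-peer exponential graph [2] keeps both small and has commuting matrices, but it is exact only when $n$ is a power of two. The base-$(k+1)$ graph [3] is exact for any $n$, but its rounds must follow a fixed order. Niwa et al. [4, Theorem 3] obtained both properties for any $n$ with the null-cascade graph. They identified two limitations: the maximum degree must satisfy $k\ge2$, and $\tau$ grows with the prime factors of $n$.

Table 1: Finite-time convergent graphs with at most two peers.

| Graph | Nodes | Degree | Period $\tau$ | Commuting | Uniform degree |
|---|---|---|---|---|---|
| 1-peer exponential [2] | Power of 2 | 1 | $\log_2n$ | ✓ | ✓ |
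| Base-2 [3] | Any $n$ | $\le1$ | $\le2\log_2n+2$ | – | – |
| Null-cascade [4] | Any $n$ | $\le2$ | $(n-1)/2$ for odd primes | ✓ | ✓ |
| Relay-exponential (Sec. 4) | $n\ge n_\eta$ | $\le1$, except $\le2$ at $\eta n$ nodes | $\le5\log_2n+C_\eta$ | ✓ | – |

We address both limitations as follows.

**Limits of one peer and of circulant matrices.** In Sec. 3, we prove that pairwise commuting 1-peer matrices average exactly only when $n$ is a power of two. We also prove that the dependence on prime factors is unavoidable for circulant matrices of degree two.

**Construction of the relay-exponential graph.** In Sec. 4, we show that on large networks a second peer at an arbitrarily small fraction of the nodes suffices for a logarithmic period. The coefficient of $\log_2n$ does not depend on that fraction, which no static graph can achieve.

## 2 Preliminaries

A *mixing matrix* is a nonnegative doubly stochastic $n\times n$ matrix. The *degree* of node $i$ is the larger of the numbers of nonzero off-diagonal entries in row $i$ and in column $i$. Write $\mathbf J=\frac1n\mathbf 1\mathbf 1^\top$.

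**Definition 1** (Finite-time convergence). *A dynamic graph with mixing matrices $W^{(0)},\dots,W^{(\tau-1)}$ is finite-time convergent if $W^{(0)}\cdots W^{(\tau-1)}=\mathbf J$.*

The expected spectral gap is then one, and the graph-dependent terms in the DSGD bound of [1] are proportional to $\tau$ or $\sqrt\tau$.

**Definition 2** (Commuting graph). *A dynamic graph is commuting if its matrices commute pairwise.*

This implies the commutativity of [4, Definition 4], which asks only that the full product be independent of the order. All circulant graphs, including the null-cascade graph, are commuting.

## 3 Limits of one peer and of circulant matrices

The requirement $k\ge2$ in [4] comes from pairing conjugate nulls. It cannot be removed by other weights or connections.

**Theorem 1** (One peer). *A commuting finite-time convergent graph of maximum degree at most one exists if and only if $n$ is a power of two.*

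With two peers, the null-cascade principle is optimal among circulant graphs.

**Theorem 2** (Circulant graphs). *Let $n=\prod_pp^{e_p}\ge2$. The minimum period of a finite-time convergent graph consisting of circulant mixing matrices of degree at most two is*
$$e_2+\sum_{p\ \mathrm{odd}}e_p\,\frac{p-1}{2}.$$

Both proofs are in Appendix A. To obtain a logarithmic period at degree two, we must therefore leave the circulant class.

## 4 Relay-exponential graph

We divide the nodes into rings whose sizes are powers of two and run the 1-peer exponential graph inside each ring. One further matrix, used repeatedly, averages across rings. The design has three steps: (Step 1) make this matrix commute with the rounds inside the rings, (Step 2) nullify its nontrivial eigenvalues across rings, and (Step 3) realize it on exactly $n$ nodes.

### 4.1 Step 1: Commuting matrices on rings

**Definition 3** (Relay network). *A ring $u$ is a copy of $\mathbb Z_{|u|}$, where $|u|$ is a power of two. A junction carries flows $f(u,v)$ from its input rings to its output rings. There are four types:*

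- *A link has one input and one output of size $s$, with flow $s$.*
- *A fork has one input of size $2s$ and two outputs of size $s$, with both flows $s$.*
- *A join is a reversed fork.*
- *A gate has inputs $u_1,u_2$ and outputs $v_1,v_2$, all of size $s$, and a parameter $\lambda\in[0,1]$. The flow $f(u_i,v_j)$ is $\lambda s$ if $i=j$ and $(1-\lambda)s$ otherwise.*

*In a relay network, each ring is an input of exactly one junction and an output of exactly one junction. All other flows are zero.*

Define a row-stochastic matrix $A$ on rings and a matrix $M$ on nodes by
$$A_{uv}=\frac{f(u,v)}{|u|},\qquad M_{(u,x),(v,y)}=\frac{f(u,v)}{\max(|u|,|v|)}\,\mathbf 1\big[x\equiv y \bmod \min(|u|,|v|)\big].\tag{1}$$
Let $S$ be the permutation matrix of $(u,x)\mapsto(u,x+1)$, and put $V_\ell=\frac12(I+S^{2^\ell})$.

**Lemma 1** (Reduction to rings). *Suppose that all ring sizes divide $2^m$ and all rows of $A^d$ are equal. Then $V_0,\dots,V_{m-1}$ and $d$ copies of $M$ form a commuting finite-time convergent graph of maximum degree at most two. A node whose ring meets only links has degree at most one in every round.*

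### 4.2 Step 2: Null forming across rings

The network consists of a small core and a large filter. For an integer $a\ge2$, set
$$D=a^2+a+1,\qquad c=a(a-1),\qquad E=D+2c,\qquad \epsilon=2^{c-D}=2^{-2a-1}.$$
Let $N=2^m\ge2^D$ and $F=\epsilon N$. Let $\mathcal C$ be the set of $2^c$ words of length $D$ of the form
$$0^a\,1z_1\,1z_2\cdots1z_a\,1,\qquad z_i\in\{0,1\}^{a-1}.$$
Each word ends in $1$ and contains $0^a$ only at its start. Hence no nonempty proper suffix of a word in $\mathcal C$ is a prefix of a word in $\mathcal C$. This is a non-overlapping code of Gilbert–Levenshtein type [5].

**Definition 4** (Core). *Take a ring of size $N/2^D$ for each binary word of length $D$. For each word $z$ of length $D-1$, place a gate with $\lambda=1/2$ from $0z,1z$ to $z0,z1$. Replace each $w\in\mathcal C$ by two copies: $w^-$ takes its role as an output, and $w^+$ its role as an input. A complete binary tree of joins leads from the rings $w^-$ to a ring $K$. A complete binary tree of forks leads from a ring $K'$ to the rings $w^+$.*

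Both trees have depth $c$, and $|K|=|K'|=F$. Excluding $K'$, the core has $N+2cF$ nodes.

**Definition 5** (Filter). *A filter is an acyclic arrangement of junctions with two source rings and two sink rings, all of size $F$. A source is only an input of one junction, a sink is only an output of one junction, and other rings are as in Definition 3. A path has weight $t^{\mathrm{length}}\prod A_{uv}$, with the product over its arcs. The transfer matrix $G(t)$ has as entry $(i,j)$ the total weight of paths from source $i$ to sink $j$.*

We close the network by identifying source 1 with $K$, sink 1 with $K'$, and source 2 with sink 2. Call this last ring $H$. For $\mu\in(0,1)$ and $\delta=1-\mu$, we use
$$G(t)=\begin{pmatrix}\delta t^D&\alpha(t)\\ \mu t^D&\beta(t)\end{pmatrix},\qquad\alpha(1)=\mu,\quad\beta(1)=\delta,\tag{2}$$
where $\alpha=\sum_{j=D}^L\alpha_jt^j$ and $\beta=\sum_{j=D}^L\beta_jt^j$.

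**Lemma 2** (Nulling condition). *Suppose that a filter has transfer matrix (2), and that some polynomial $Y$ satisfies*
$$\beta=\epsilon t^DY,\qquad \mu t^E\alpha=(1-\delta t^E)(1-\beta)-(1-t)Y.\tag{3}$$
*Then $\det(I-tA)=1-t$, and all rows of $A^d$ are equal for some $d\le2L+O_a(1)$.*

**Lemma 3** (Positive solution). *Fix $\eta\in(0,1]$, and let $a$ be sufficiently large in terms of $\eta$. For every $m\ge0$ and $\mu\in[\eta/4,\eta/2]$, there are polynomials satisfying (2) and (3), with $L=2m+\epsilon^{-2}+2D$ and*
$$\alpha_j,\beta_j\ge\epsilon^22^{-j/4}\qquad(D\le j\le L).$$

### 4.3 Step 3: Realization on exactly $n$ nodes

The coefficients in Lemma 3 are real, whereas ring sizes are powers of two. The next lemma bridges this gap without approximation. Put
$$g_j=\max\{1,\ F2^{-\lfloor(j-1)/2\rfloor}\}.$$

**Lemma 4** (Filter synthesis). *Let $L\ge\max\{D+2,\ 2\log_2F+2\}$. Suppose that the polynomials in (2) satisfy $F\alpha_j,F\beta_j\ge4g_{j-2}$ for $D\le j\le L$, and that*
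$$\nu=F\big(D+\alpha'(1)+\beta'(1)\big)$$
*is an integer. Then some filter has transfer matrix (2) and exactly $\nu$ nodes outside its sources. Its rings that meet a fork, join or gate have total size $O(F^{1/3}\nu^{2/3})$, with an absolute constant.*

We choose $\mu=N/n$ and call the resulting graph of Lemma 1 the *relay-exponential graph*.

**Theorem 3** (Nearly one peer suffices). *For every $\eta\in(0,1]$ there are constants $n_\eta$ and $C_\eta$ with the following property. For every $n\ge n_\eta$, there is a commuting finite-time convergent graph on $n$ nodes with maximum degree at most two and*
$$\tau\le5\log_2n+C_\eta,$$
*in which a fixed set of at least $(1-\eta)n$ nodes has degree at most one in every round.*

**Corollary 1** (All sizes and degrees). *For all $2\le k<n$, the minimum period of a commuting finite-time convergent graph of maximum degree at most $k$ is $\Theta(\log_{k+1}n)$, with absolute constants.*

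The proofs are in Appendix B.

**Discussion.** Each round sends at most $(1+\eta)n$ messages, compared with $n$ for the 1-peer exponential graph. Letting $\eta$ decrease sufficiently slowly with $n$ gives $o(n)$ nodes of degree two and $\tau\le(5+o(1))\log_2n$. By Theorem 1, the number of such nodes cannot be zero unless $n$ is a power of two.

A static graph cannot behave in this way. Suppose $W^\tau=\mathbf J$, where $W$ has maximum degree two and at most $\eta n$ nodes of degree two. The spectrum of $W$ is $1,0,\dots,0$, so its trace is one. The stationary random walk therefore stays in place with probability $1/n$, and each step has conditional entropy at most $\eta+o(1)$ bits. After $\tau$ steps the position is uniform given the start. Hence $\tau\ge\log_2n/(\eta+o(1))$.

## 5 Conclusion

Commuting 1-peer graphs average exactly only for powers of two. On every sufficiently large network, a second peer at an arbitrarily small fraction of the nodes removes this restriction with a logarithmic period. For prime $n$, no circulant graph of degree two has such a period.

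## A Technical details for Sec. 3

### A.1 Proof of Theorem 1

The 1-peer exponential graph gives sufficiency. For necessity, let $W$ have degree at most one. At each node, the incoming and outgoing off-diagonal weights both equal $1-W_{ii}$. Thus $W$ is a direct sum of blocks $(1-w)I+wP_0$, where $P_0$ is a cyclic permutation, possibly of length one, and $0<w\le1$. Let $P$ be the direct sum of these cycles.

An eigenvalue of $W$ has the form $z=1-w+w\omega$, where $\omega$ is the corresponding eigenvalue of $P$. If $z=1$, then $\omega=1$. Otherwise $\operatorname{Re}\frac1{1-z}=\frac1{2w}$, so $z$ determines $w$ and then $\omega$. Since $W$ and $P$ are simultaneously diagonalizable, interpolation shows that $P$ is a polynomial in $W$. Moreover, $z=0$ forces $\omega=-1$, so $Wx=0$ implies $Px=-x$.

For a commuting graph, the permutations $P^{(\ell)}$ therefore generate an abelian group $\Gamma$ that commutes with every $W^{(\ell)}$. Finite-time convergence forces $\Gamma$ to be transitive, so we may identify the nodes with $\Gamma$. The characters of $\Gamma$ span its one-dimensional joint eigenspaces. They are thus eigenvectors of every $W^{(\ell)}$.

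If an odd prime divides $n$, choose a character $\chi$ of that order. Since $\mathbf J\chi=0$, some $W^{(\ell)}\chi=0$. Then $P^{(\ell)}\chi=-\chi$, although a character of odd order never takes the value $-1$. ∎

### A.2 Proof of Theorem 2

Let $\omega=e^{2\pi\mathrm i/n}$. A circulant graph is finite-time convergent exactly when each nonzero frequency $j\in\mathbb Z_n$ is a null of one of its matrices.

**Lower bound.** We adapt the valuation argument of Lettl and Sun [6]. Each frequency response is $\sum_{r=1}^3w_r\omega^{ju_r}$, with $w_r\ge0$ and $\sum_r w_r=1$. Discard matrices with no null.

At a null, two terms of positive weight have different phases, say the first two. Put $s=u_2-u_1$. Every null $j$ satisfies $|w_1+w_2\omega^{js}|=w_3$, which determines $\operatorname{Re}\omega^{js}$. So for matrix $\ell$ there are an integer $s_\ell$ and a root of unity $\zeta_\ell\ne1$ such that all its nulls satisfy $\omega^{js_\ell}\in Z_\ell=\{\zeta_\ell,\bar\zeta_\ell\}$.

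The function
$$\Psi(j)=\prod_\ell\prod_{\zeta\in Z_\ell}(\omega^{js_\ell}-\zeta)$$
vanishes for $j\neq0$. Expanding and summing over $j$ shows that $\Psi(0)=\sum_j\Psi(j)$ is $n$ times an algebraic integer.

Extend the $p$-adic valuation so that $v_p(p)=1$. It is standard that $v_p(1-\zeta)=1/(p^{e-1}(p-1))$ if $\zeta$ has order $p^e>1$, and $v_p(1-\zeta)=0$ if its order is not a power of $p$ (see [6, proof of Lemma 2.1]). Thus each matrix contributes to $v_p(\Psi(0))$ for at most one prime. It contributes at most $2/(p-1)$ for odd $p$. It contributes at most $1$ for $p=2$, since $Z_\ell$ is a singleton when $\zeta_\ell=-1$. The inequalities $v_p(\Psi(0))\ge e_p$ give the bound.

**Upper bound.** This is the null-cascade principle [4]. Starting from $b=1$, multiply $b$ by the prime factors of $n$ one at a time. In the step from $b$ to $bp$, let $U$ be the cyclic shift by $n/(bp)$. Its eigenvalue at frequency $bj$ is $e^{2\pi\mathrm ij/p}$, and we must nullify the frequencies with $p\nmid j$.

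For $p=2$, use $(I+U)/2$. For odd $p$, use the normalized matrices
$$U^s+U^{-s}+2\cos(\pi/p)I,\qquad 1\le s\le(p-1)/2.$$
The one with $sj\equiv\pm(p-1)/2\pmod p$ has a null at $bj$. ∎

## B Technical details for Sec. 4

### B.1 Proof of Lemma 1

The $(u,v)$ block of $M$ has row sums $f(u,v)/|u|$ and column sums $f(u,v)/|v|$. Each ring has inflow and outflow equal to its size, so $M$ is doubly stochastic. A link gives one nonzero entry per row and column, and the other junctions give at most two. Each $V_\ell$ has degree at most one.

Increasing $x$ and $y$ by one preserves the congruence in (1). Hence $MS=SM$, and all the matrices commute.

Finally, $\prod_\ell V_\ell=2^{-m}\sum_{i=0}^{2^m-1}S^i$ averages within each ring. On vectors that are constant on rings, $M$ acts as $A$. Thus $M^d\prod_\ell V_\ell$ maps every vector to a constant vector. Being doubly stochastic, it equals $\mathbf J$. ∎

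### B.2 Proof of Lemma 2

For a matrix $B$ and an index set $U$, let $\Phi_U(t)$ collect the weights of paths of positive length between elements of $U$ with no intermediate vertex in $U$. The Schur complement formula gives
$$\det(I-tB)=\det(I-tB_{U^c})\,\det(I-\Phi_U),\tag{4}$$
where $B_{U^c}$ is the principal submatrix outside $U$.

**The core.** Let $B$ be the de Bruijn transition matrix on words, before the code words are duplicated. All entries of $B^D$ equal $2^{-D}$, so $\det(I-tB)=1-t$. By non-overlap, the entries of $B^j$ between code words vanish for $1\le j<D$. Hence
$$\Sigma:=\sum_{j\ge1}t^j(B^j)_{\mathcal C\times\mathcal C}=\frac{2^{-D}t^D}{1-t}\mathbf 1\mathbf 1^\top.$$
Splitting paths at their first return gives $\Sigma=\Phi_{\mathcal C}(I+\Sigma)$. Therefore
$$\Phi_{\mathcal C}=\frac{2^{-D}t^D}{q}\mathbf 1\mathbf 1^\top,\qquad q=1-t+\epsilon t^D.$$
Since $\det(I-\Phi_{\mathcal C})=(1-t)/q$, formula (4) gives $\det(I-tB_{\mathcal C^c})=q$. Including the two trees, the paths through the core from $K'$ to $K$ have total weight $\psi=\epsilon t^E/q$.

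**The closed network.** Apply (4) to $A$ with $U=\{K,H\}$. Every cycle avoiding $U$ lies among the non-code words, so the first factor is $q$. Also,
$$\Phi_U=\begin{pmatrix}\delta t^D\psi&\alpha\\ \mu t^D\psi&\beta\end{pmatrix}.$$
It follows that
$$\det(I-tA)=q-q\beta-\epsilon t^D\big[\delta t^E(1-\beta)+\mu t^E\alpha\big].$$
By (3), the bracket equals $1-qY$, and $q\beta=\epsilon t^DqY$. The determinant is therefore $q-\epsilon t^D=1-t$.

**The exponent.** Each term in an entry of $\operatorname{adj}(I-tA)$ corresponds to one path and some cycles, all vertex-disjoint. Its degree is at most the number of rings used. The core and $H$ contain $O_a(1)$ rings.

The other rings occur in maximal runs inside the filter. Each run is followed by $K'$, is followed by $H$, or ends the path. By disjointness, there is at most one run of each kind. Every positive-weight path in the filter extends to one from a source to a sink. By (2), the three runs thus contain at most $D$, $L$ and $L$ rings.

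The adjugate consequently has degree at most $d=2L+O_a(1)$. From
$$\sum_{j\ge0}A^jt^j=\frac{\operatorname{adj}(I-tA)}{1-t}$$
we obtain $A^{d+1}=A^d$. The eigenvalue $1$ is simple, so each column of $A^d$ is constant. ∎

### B.3 Proof of Lemma 3

Here $o(1)$ refers to $a\to\infty$ with $\eta$ fixed, uniformly in all other parameters. Note that $\delta\ge1/2$ and $\epsilon E=o(1)$.

Put $T=E+D$ and $Q=2m+\epsilon^{-2}$. For $h\in[(1+\mu/2)\mu\epsilon,\ 4\mu\epsilon]$, define $Y=\sum_jY_jt^j$ by
$$Y_j=\begin{cases}1&0\le j<D,\\ Y_{j-1}-\epsilon Y_{j-D}-\delta\,\mathbf 1[j=E]&D\le j<T,\\ (1-h)Y_{j-1}&T\le j\le Q,\\ \dfrac{Q+D+1-j}{4D}\,Y_Q&Q<j\le Q+D,\end{cases}$$
and $Y_j=0$ otherwise. For large $a$, this sequence is positive and nonincreasing on $[0,Q+D]$, and $\mu-\epsilon E\le Y_j\le\mu$ for $E\le j<T$. In particular,
$$Y_{\min(j,Q)}\ge\tfrac\mu2(1-h)^j\qquad(j\ge0).\tag{5}$$

**Normalization.** Since $h(Q-T)\to\infty$, summing the geometric part gives $\epsilon Y(1)=\epsilon\mu/h+o(1)$. At the left endpoint for $h$, the main term exceeds $\delta+\mu/2$. At the right endpoint it equals $1/4$. By continuity, we can fix $h$ with $\beta(1)=\epsilon Y(1)=\delta$.

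**Support.** Let $R=(1-\delta t^E)(1-\beta)-(1-t)Y$. Then $R_0=0$, and for $j\ge1$,
$$R_j=Y_{j-1}-Y_j-\delta\,\mathbf 1[j=E]-\epsilon Y_{j-D}+\epsilon\delta Y_{j-T}.$$
This vanishes for $j<T$ by construction, and also for $j>Q+D+T$. Thus $\alpha=R/(\mu t^E)$ and $\beta$ are supported on $[D,Q+2D]=[D,L]$. Since $R(1)=\mu^2$, we have $\alpha(1)=\mu$.

**Positivity.** For $j\ge T$, monotonicity gives $R_j\ge Y_{j-1}-Y_j-\epsilon\mu Y_{j-D}$. There are four ranges.

- If $T\le j\le Q$, then $j-D\ge E$, so $Y_{j-D}=(1+o(1))Y_{j-1}$. The lower bound on $h$ gives $R_j\ge\epsilon\mu^2Y_{j-1}/4$.
- If $Q<j\le Q+D$, then $Y_{j-1}-Y_j\ge Y_Q/(4D)$ and $Y_{j-D}\le2Y_Q$. Hence $R_j\ge Y_Q/(8D)$.
- If $Q+D<j\le Q+2D$, then $Y_{j-D}\le Y_Q/4$ and $Y_{j-T}\ge Y_Q$. The formula for $R_j$ gives $R_j\ge\epsilon Y_Q/4$.
- If $Q+2D<j\le Q+D+T$, then $R_j=\epsilon\delta Y_{j-T}\ge\epsilon Y_Q/(8D)$.

Together with (5), these bounds yield, for $D\le j\le L$,
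$$\alpha_j\ge\frac{\epsilon\mu^2}{16D}(1-h)^{j+E},\qquad\beta_j=\epsilon Y_{j-D}\ge\frac{\epsilon\mu}{8D}(1-h)^j.$$
Both are at least $\epsilon^22^{-j/4}$ for large $a$, because $\epsilon D$, $hE$ and $h$ tend to zero. ∎

### B.4 Proof of Lemma 4

We decompose $FG$ into elements. Each has a delay $j$ and a width $w$, where $w$ is a power of two with $g_j\le w\le F$.

- A *lane* connects a source to a sink and contributes $wt^j$ to the corresponding entry.
- A *gate element* has two inputs attached to sources, with offsets $r_1,r_2\in\{0,1\}$. It has two outputs attached to sinks, with offsets $s_1,s_2\in\{0,1\}$. The route from input $x$ to output $y$ contributes $wt^{j+r_x+s_y}$, multiplied by $\lambda$ if $x=y$ and by $1-\lambda$ otherwise.

Any such decomposition can be built. Indeed, $G(1)$ is doubly stochastic, so the widths attached to each source or sink sum to $F$. Powers of two summing to $F$ are the leaf sizes of a binary tree: repeatedly merge the two smallest, which must be equal. A leaf of size $w$ has depth $\log_2(F/w)$.

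Use trees of forks at the sources and trees of joins at the sinks. The condition $w\ge g_j$ gives $2\log_2(F/w)+1\le j$. We can therefore place a link or gate between the appropriate leaves, and add links to obtain the prescribed delays.

A term whose coefficient is a nonnegative multiple of $g_j$ at delay $j$ will always be removed by lanes, using the binary expansion of that coefficient. The decomposition has three stages.

**(i) The first column.** Put $g=g_D$. Subtract a gate element of width $g$ and delay $D$, with zero offsets, input $x$ at source $x$, and output $y$ at sink $y$. Let $\lambda g$ be the remainder of $\delta F$ modulo $g$. The first column is left with coefficients
$$\delta F-\lambda g\qquad\text{and}\qquad F-g-(\delta F-\lambda g).$$
These are nonnegative multiples of $g$, and we remove them by lanes. Each polynomial in the second column now has an integer value at $1$. The sum of their derivatives at $1$ is the integer $\nu-FD-gD$.

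**(ii) The second column.** Treat each entry separately, taking $j=D,\dots,L-2$ in order. Subtract a gate element of width $g_j$ and delay $j$, attached only to that entry's source and sink. With offsets $(0,1)$ on both sides, it contributes
$$g_jt^j\big(\lambda+2(1-\lambda)t+\lambda t^2\big).$$
Let $\lambda g_j$ be the remainder of the current coefficient of $t^j$ modulo $g_j$. Remove the rest of that coefficient by lanes.

Before its own turn, coefficient $j$ loses at most $3g_{j-2}$, including stage (i). It therefore remains at least $1$, as do the final coefficients at $L-1$ and $L$. The displayed polynomial has value $2g_j$ and derivative $2g_j(j+1)$ at $1$. The integrality properties from (i) thus persist.

**(iii) The last two delays.** The two entries are now $x_1t^{L-1}+x_2t^L$ and $y_1t^{L-1}+y_2t^L$. By the integrality properties, $x_1+x_2$, $y_1+y_2$ and $x_2+y_2$ are integers. Also, $g_{L-1}=g_L=1$.

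Subtract a gate element of width $1$ and delay $L-1$. Its inputs are at the two sources with zero offsets, and its outputs are both at sink 2 with offsets $(0,1)$. Let $\lambda$ be the fractional part of $x_1$. This subtracts $(\lambda,1-\lambda)$ from $(x_1,x_2)$ and $(1-\lambda,\lambda)$ from $(y_1,y_2)$. Four nonnegative integers remain, and lanes remove them.

**Counting nodes.** Release $F$ units at each source and move them according to $A$. By induction along the acyclic order, exactly $|v|$ units pass through each ring $v$. A path of length $j$ visits $j$ non-source rings. Their total size is therefore $F\sum_{x,y}G_{xy}'(1)=\nu$.

The internal rings of each tree have total size $\sum_{\text{leaves}}w\log_2(F/w)$. Hence the rings meeting a fork, join or gate have total size
$$O\Big(\sum_{\text{elements}}w\big(1+\log_2(F/w)\big)\Big)=O\Big(F^{1/3}\sum_{\text{elements}}w^{2/3}\Big).$$
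Let $z_j$ be the sum of the four coefficients of $t^j$ in $FG$. Elements of delay $j$ have width at most $z_j$, and each width occurs at most seven times among them. By Hölder's inequality,
$$\sum_{\text{elements}}w^{2/3}=O\Big(\sum_jz_j^{2/3}\Big)=O\Big(\Big(\sum_jjz_j\Big)^{2/3}\Big(\sum_jj^{-2}\Big)^{1/3}\Big)=O(\nu^{2/3}).\qquad∎$$

### B.5 Proof of Theorem 3

Choose $a$ large in terms of $\eta$, and then let $n$ be large in terms of $a$ and $\eta$. Take $N=2^m$ with $\mu=N/n\in(\eta/4,\eta/2]$, and take $\alpha,\beta,Y$ from Lemma 3.

We check the hypotheses of Lemma 4. The condition on $L$ is immediate. Since $g_{j-2}\le\max\{1,4F2^{-j/2}\}$, the coefficient bounds follow from
$$2^{D/4}\ge16\epsilon^{-2}\qquad\text{and}\qquad F\epsilon^22^{-L/4}\ge4.$$
The first holds for large $a$, because $D>a^2$ and $\epsilon^{-2}=2^{4a+2}$. The second holds for large $m$, because its left side is $2^{m/2-O_a(1)}$.

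Differentiating the second identity in (3) at $t=1$, with $Y(1)=\delta/\epsilon$, gives
$$\alpha'(1)+\beta'(1)=\frac{\delta}{\epsilon\mu}-E.$$
Hence $\nu=n-N-2cF$, which is an integer. Lemma 4 supplies the filter, and the closed network has exactly $N+2cF+\nu=n$ nodes.

All rings have size at most $F\le2^m$. Lemmas 1 and 2 give a commuting finite-time convergent graph with
$$\tau\le m+2L+O_a(1)\le5\log_2n+O_a(1).$$
A node of degree two lies in the core or in a ring counted in Lemma 4. Since $F\le\epsilon n$, the number of such nodes is at most
$$N+(2c+1)F+O(F^{1/3}n^{2/3})\le\Big(\frac\eta2+(2c+1)\epsilon+O(\epsilon^{1/3})\Big)n.$$
This is at most $\eta n$ for large $a$. ∎

### B.6 Proof of Corollary 1

A row of a product of $\tau$ matrices of degree at most $k$ has at most $(k+1)^\tau$ nonzero entries. Thus $\tau\ge\log_{k+1}n$.

For $k=2$, use Theorem 3 with $\eta=1$, and Theorem 2 for the finitely many smaller $n$. This gives $\tau\le5\log_2n+O(1)$ for all $n$. For general $k$, multiply these matrices in groups of $r=\lfloor\log_3(k+1)\rfloor$. The products commute and have degree at most $3^r-1\le k$. There are $O(\log_{k+1}n)$ of them. ∎

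## C Related works

**(i) Finite-time convergent graphs.** Shi et al. [11] proved that symmetric gossip with equal weights averages exactly only for powers of two. Theorem 1 allows arbitrary weights and directed cycles, and assumes commutation instead. The hyper-cuboids of [9] commute and cover any $n$, but their degree is $n-1$ for prime $n$. Splitting nodes into groups of convenient sizes and exchanging with unequal weights appears in [3, 10], with a fixed order of rounds. De Bruijn matrices were used for exact averaging in [8].

**(ii) Tools.** The polynomial $q$ in Appendix B.2 comes from the classical enumeration of words avoiding a non-overlapping code [5]. Prescribing a nonzero spectrum through $\det(I-tA)$ and a small polynomial matrix follows the approach of Kim, Ormes and Roush [7]. Our setting additionally requires an exact dimension, double stochasticity, sparsity and a logarithmic exponent. The binary trees in Appendix B.4 are those of Kraft's equality.

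## D Limitations and future work

First, our proof gives very large constants $n_\eta$ and $C_\eta$. The result concerns growth rates. We report no experiments and claim no advantage at the network sizes tested in [4].

Second, the relay-exponential graph is directed, most diagonal entries of $M$ are zero, and the uniform degree of the null-cascade graph is lost.

Third, we have not determined the best leading constant, or the smallest number of nodes that need a second peer. We also leave open whether Theorem 1 holds under the weaker commutativity of [4, Definition 4].
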